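\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\vert#1\vert}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\bf A short proof of the risk bounds for fractional\\ diffusion processes with random effects}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the $L^2$-risk bound of El Omari, El Maroufy and Fuchs for the kernel estimator of the random effects density in a fractional stochastic differential equation with $H>1/2$. It consists of Plancherel's formula and one pointwise inequality for a characteristic function. The printed bound is false because of a wrong power of the horizon $T$. We prove it with the best possible power and with the printed constants. The same inequality gives the announced rate of convergence for exactly those parameters for which it is true. Histogram estimators are treated by counting the points that change cell.
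\end{abstract}

\section{Introduction}

Fractional Brownian motion (fBm) with Hurst index $H\in(1/2,1)$ is the standard model for noise with long memory. It is the centered Gaussian process with
$$\E(W^H_sW^H_t)=\tfrac12\left(s^{2H}+t^{2H}-\abs{t-s}^{2H}\right).$$
When such a noise drives the dynamics of many subjects, the differences between subjects can be described by a random effect in the drift. The problem is then to estimate the density $f$ of this effect from $N$ paths observed on $[0,T]$.

For Brownian noise, kernel and deconvolution estimators were studied by Comte, Genon-Catalot and Samson \cite{CGS}; see \cite{Delattre} for a survey. El Omari, El Maroufy and Fuchs \cite{EEF} treated kernel and histogram estimators for the equation
$$dX(t)=\big(a(X(t))+\phi\,b(t)\big)dt+\sigma(t)\,dW^H(t).$$
Their work was extended to mixed fBm in \cite{Rao}, and Bernstein estimators were considered in \cite{CFS}.

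The main result of \cite{EEF} is the $L^2$-risk bound in its Proposition 3.2, with the rate deduced from it in Corollary 3.3. (All our comments concern the arXiv version.) Its proof uses the Hardy--Littlewood inequality, Taylor's formula with integral remainder and the generalized Minkowski inequality. We prove the bound without these tools, by working at one frequency at a time. The only estimate needed is
$$\big|\E e^{iu\widehat\phi}-e^{-\tau^2u^2/2}\,\E e^{iu\phi}\big|\le\rho\abs u ,$$
where $\widehat\phi$ is the estimated effect, $\tau$ measures the error due to the noise and $\rho$ the error due to $a(\cdot)$.

The statements of \cite{EEF} cannot all be proved literally, because some are false. We make the following changes, and show in Section \ref{S4} why each is needed.
\begin{itemize}
\item The risk bound is printed with $T^{1-H}$ where (\ref{main}) below has $T^{1-2H}$; a factor $T^{2H}$ became $T^H$ in a variance computation. The printed version fails for every $H>1/2$.
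\item We state the moment assumption on $a(\cdot)$ as it is used in the proofs of \cite{EEF}: with $a^2$ in place of $a$ and, for limits, uniformly in $T$.
\item For densities of smoothness $\beta$, the rate $N^{-2\beta/(2\beta+1)}$ is announced for $T\ge N^{(2\beta+3)/(2\beta+1)}$. We show that this holds if and only if
\begin{equation}\label{range}
\beta\le(2\beta+3)(1-H)\min(\beta,2),
\end{equation}
and we find the right horizon in all other cases. The original argument, once corrected, needs $T^{2-2H}\ge N^{(2\beta+3)/(2\beta+1)}$, so it reaches the announced horizon for no $H>1/2$.
\item The histogram bound \cite[Proposition 3.6]{EEF} has a term $\psi_2(h)$ which is said to vanish but is at least $2$. We replace it by a positive power of $h$, and obtain the announced rate $N^{-1/3}$ with a different bin width.
\end{itemize}

Our tools are classical. Computing the $L^2$-risk through characteristic functions goes back at least to Watson and Leadbetter \cite{WL}; see also \cite[Section 1.3]{Tsybakov} and \cite{HU}. Viewing an estimated effect as the true effect plus a noise is the basis of the deconvolution estimators of \cite{CGS}. The effect of a small independent noise on the estimation of a distribution is studied in \cite{Delaigle,JW}, and the order $T^{2H-2}$ of the noise variance appears in \cite{CFS} for the maximum likelihood estimator. What we add is the use of these ideas to shorten and correct the analysis of \cite{EEF}, where part of the error depends on the effect.

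Section \ref{S2} fixes the model. Section \ref{S3} contains the proofs, for kernels in Subsection 3.1 and for histograms in Subsection 3.2. Section \ref{S4} gives the counterexamples and Section \ref{S5} concludes. The appendix contains two elementary computations, neither of which is used in the proof of Proposition \ref{P2}.

\section{Model and notation}\label{S2}

Let $W^{H,1},\dots,W^{H,N}$ be independent fBms with index $H\in(1/2,1)$. Let $\phi_1,\dots,\phi_N$ be i.i.d.\ with density $f$ and independent of the fBms. We observe strong solutions of
\begin{equation}\label{model}
dX^k(t)=\big(a(X^k(t))+\phi_kb(t)\big)dt+\sigma(t)\,dW^{H,k}(t),\qquad X^k(0)=x^k\in\mathbb R,
\end{equation}
for $t\le T$ and $k=1,\dots,N$. Thus $X^k$ is a function of $(\phi_k,W^{H,k})$, and the subjects are independent. The functions $b$ and $\sigma$ are known, while $a$ need not be.

We write $\norm\cdot$ and $\norm\cdot_1$ for the norms of $L^2(\mathbb R)$ and $L^1(\mathbb R)$, and $\lambda$ for Lebesgue measure. The Fourier transform is $v^*(u)=\int e^{iux}v(x)dx$, so that $\norm{v^*}^2=2\pi\norm v^2$. The symbol $\lesssim$ hides a constant that does not depend on $N$, $T$ or $h$.

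\section{Main results}\label{S3}

\subsection{Ordinary kernel density estimators}

Put $U_T=\int_0^Tb^2(s)\sigma^{-2}(s)ds$. The effect $\phi_k$ is estimated by $\widehat\phi_k=U_T^{-1}\int_0^Tb(s)\sigma^{-2}(s)dX^k(s)$. By (\ref{model}),
$$\widehat\phi_k=\phi_k+G_k+D_k,$$
where
$$G_k=\frac1{U_T}\int_0^T\frac{b(s)}{\sigma(s)}dW^{H,k}(s),\qquad
D_k=\frac1{U_T}\int_0^T\frac{a(X^k(s))b(s)}{\sigma^2(s)}ds .$$
The variable $G_k$ is centered Gaussian and independent of $\phi_k$. When $a$ is known, one can also use $\widetilde\phi_k=\widehat\phi_k-D_k=\phi_k+G_k$, whose density is $g(x)=\E f(x-G_1)$. We set
$$\tau=(\E G_1^2)^{1/2},\qquad \rho=\max_k(\E D_k^4)^{1/4},$$
and make the following assumptions.
\begin{itemize}
\item[\textbf{A}$_1$:] $c_0^2\le b^2(s)/\sigma^2(s)\le c_1^2$ for all $s\ge0$, where $c_0,c_1>0$.
\item[\textbf{A}$_2$:] $\displaystyle M:=\max_k\E\Big(\int_0^T\frac{a^2(X^k(s))}{\sigma^2(s)}ds\Big)^2<\infty$.
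\end{itemize}
For identically distributed subjects, $M$ is the constant $M_1$ of the proofs in \cite{EEF}. We say that $M$ is \emph{bounded} if it is bounded uniformly in $N$ and $T$.

\begin{proposition}\label{P1}
Under \textbf{A}$_1$ and \textbf{A}$_2$,
$$\tau^2\le\frac{c_1^2}{c_0^4}\,T^{2H-2},\qquad
\rho^2\le\frac{\sqrt M}{c_0^2T}\le\frac1{2T}\Big(1+\frac M{c_0^4}\Big).$$
The first bound needs only \textbf{A}$_1$. In particular, $\E\abs{\widehat\phi_k-\phi_k}^2\le(\tau+\rho)^2\to0$ if $T\to\infty$ and $M=o(T^2)$.
\end{proposition}

\begin{proof}
For bounded measurable $w$, the Wiener integral $\int_0^Tw\,dW^H$ has variance
$$H(2H-1)\int_0^T\!\!\int_0^Tw(s)w(t)\abs{t-s}^{2H-2}ds\,dt;$$
this is the isometry that defines it \cite[Chapter 1]{Mishura}. The weight is positive, so for $\abs w\le c_1$ the variance is at most its value $c_1^2T^{2H}$ at $w\equiv c_1$. Next, the Cauchy--Schwarz inequality gives $D_k^2\le U_T^{-1}\int_0^Ta^2(X^k(s))\sigma^{-2}(s)ds$. Both claims now follow from $U_T\ge c_0^2T$.
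\end{proof}

For an integrable kernel $K$ and $h>0$, let $K_h=h^{-1}K(\cdot/h)$, $f_h=K_h*f$ and
$$\widehat f^{(1)}_h(x)=\frac1N\sum_{k=1}^NK_h(x-\widehat\phi_k).$$
Inequality (\ref{main}) below is the bound of \cite{EEF}. Inequality (\ref{sharp}) is the form that we use for rates.

\begin{proposition}\label{P2}
Assume \textbf{A}$_1$ and \textbf{A}$_2$, and let $K$ be differentiable with $K,K'\in L^2(\mathbb R)$. Then for all $N$, $T$ and $h$, with $C_H^2=2$,
\begin{equation}\label{main}
\E\norm{\widehat f^{(1)}_h-f}^2\le2\norm{f_h-f}^2+\frac{\norm K^2}{Nh}
+\frac{\norm{K'}^2}{Th^3}\Big(1+\frac M{c_0^4}+\frac{2C_H^2c_1^2}{c_0^4T^{1-2H}}\Big).
\end{equation}
Moreover,
\begin{equation}\label{sharp}
\E\norm{\widehat f^{(1)}_h-f}^2\le\Big(\norm{f_h-f}+\norm{g-f}+\frac{\rho\norm{K'}}{h^{3/2}}\Big)^2+\frac{\norm K^2}{Nh}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $f\in L^2$, since otherwise $\norm{f_h-f}=\infty$. The Fourier transform of $\widehat f^{(1)}_h$ is $K_h^*(u)$ times $N^{-1}\sum_ke^{iu\widehat\phi_k}$. This average of independent variables of modulus one has variance at most $1/N$. Call its mean $m(u)$. Plancherel's formula gives
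\begin{equation}\label{planch}
\E\norm{\widehat f^{(1)}_h-f}^2\le\frac1{2\pi}\norm{K_h^*m-f^*}^2+\frac{\norm K^2}{Nh},
\qquad \frac1{2\pi}\norm{uK_h^*}^2=\frac{\norm{K'}^2}{h^3}.
\end{equation}
Let $\gamma(u)=e^{-\tau^2u^2/2}$. By independence, $\E e^{iu(\phi_k+G_k)}=\gamma f^*=g^*$. Since $\abs{e^{iuD_k}-1}\le\abs{uD_k}$,
\begin{equation}\label{key}
\abs{m-\gamma f^*}\le\rho\abs u .
\end{equation}
So $\Delta=\abs{m-f^*}$ is at most $\rho\abs u+\tau^2u^2/2$, and it is also at most $2$. Hence $\Delta^2\le\Delta\rho\abs u+\tau^2u^2\le\frac12\Delta^2+\frac12\rho^2u^2+\tau^2u^2$, that is,
\begin{equation}\label{delta}
\Delta^2\le(\rho^2+2\tau^2)u^2 .
\end{equation}
Insert $\abs{K_h^*m-f^*}^2\le2\abs{f_h^*-f^*}^2+2\abs{K_h^*}^2\Delta^2$ into (\ref{planch}). By (\ref{delta}) and Proposition \ref{P1}, this gives (\ref{main}). For (\ref{sharp}), insert instead
$$K_h^*m-f^*=\gamma\,(f_h^*-f^*)+(g^*-f^*)+K_h^*(m-\gamma f^*),$$
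and use the triangle inequality, $\gamma\le1$ and (\ref{key}).
\end{proof}

\begin{remark}
In \cite{EEF}, $C_H$ is an unspecified constant such that $\E(\int_0^Tw\,dW^H)^2\le C_H^2(\int_0^T\abs w^{1/H})^{2H}$. Taking $w\equiv1$ shows that any such constant is at least $1$. Lemma \ref{LA2} removes the factor $2$ from (\ref{delta}), so (\ref{main}) holds with $C_H=1$, and hence with every admissible value of that constant.
\end{remark}

Let $\beta,L>0$, and let $l$ be the largest integer strictly below $\beta$. The Nikol'ski class $\mathcal N(\beta,L)$ is defined by
$$\norm{f^{(l)}(\cdot+t)-f^{(l)}}\le L\abs t^{\beta-l}\quad\text{for all }t,$$
with derivatives taken in the weak sense. A kernel has order $l$ if $\int K=1$ and $\int x^jK(x)dx=0$ for $1\le j\le l$. For such a kernel and a density $f\in\mathcal N(\beta,L)$, the textbook bias bound \cite[Proposition 1.5]{Tsybakov} reads
\begin{equation}\label{bias}
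\norm{K_h*f-f}\le\frac{Lh^\beta}{l!}\int\abs x^\beta\abs{K(x)}dx .
\end{equation}
Put
$$\kappa=\frac{\beta}{(1-H)\min(\beta,2)},$$
so that (\ref{range}) means $\kappa\le2\beta+3$.

\begin{corollary}\label{C1}
In Proposition \ref{P2}, let $M$ be bounded, let $f\in\mathcal N(\beta,L)$, and let $K$ have order $l$ with $\int\abs x^\beta\abs{K(x)}dx<\infty$. Take $h=\alpha N^{-1/(2\beta+1)}$ with $\alpha>0$, and $T\ge N^{\max(2\beta+3,\kappa)/(2\beta+1)}$. Then, for all $N\ge1$,
$$\E\norm{\widehat f^{(1)}_h-f}^2\lesssim N^{-2\beta/(2\beta+1)}.$$
\end{corollary}

\begin{proof}
We have $\norm{g-f}\lesssim\tau^{\min(\beta,2)}$. For $\beta\le2$, this is (\ref{bias}) for the Gaussian kernel with bandwidth $\tau$. For $\beta>2$, it follows from $1-\gamma\le\tau^2u^2/2$ and Lemma \ref{LA1}. By (\ref{bias}), Proposition \ref{P1} and the choice of $T$, each term in the bracket of (\ref{sharp}) is therefore $\lesssim h^\beta$. Finally, $1/(Nh)\lesssim h^{2\beta}$.
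\end{proof}

\begin{corollary}\label{C2}
Let $a$ be known, and put $\widehat f^{(2)}_h=N^{-1}\sum_kK_h(\cdot-\widetilde\phi_k)$. With $f$, $K$ and $h$ as above, the same rate holds for $\widehat f^{(2)}_h$ under \textbf{A}$_1$ alone, as soon as $T\ge N^{\kappa/(2\beta+1)}$.
\end{corollary}

\begin{proof}
The preceding proofs apply with $D_k$ and $\rho$ replaced by $0$.
\end{proof}

\subsection{Histogram estimators}

Let $A_j=[hj,h(j+1))$ for $j\in\mathbb Z$. The histogram of $y_1,\dots,y_N$ is the function equal to $\#\{k:y_k\in A_j\}/(Nh)$ on $A_j$. Let $\widehat f^{(3)}_h$ and $\widehat f^{(4)}_h$ be the histograms of the $\widehat\phi_k$ and of the $\widetilde\phi_k$. In \cite{EEF} they are also set to zero outside the support of $f$, which can only decrease the error. We denote by $r(N,h)$ the $L^1$-risk of the ordinary histogram, built from the $\phi_k$ themselves.

\begin{proposition}\label{P3}
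Let $f$ be absolutely continuous with $V=\norm{f'}_1<\infty$. Under \textbf{A}$_1$,
$$\E\norm{\widehat f^{(4)}_h-f}_1\le r(N,h)+V\tau .$$
Under \textbf{A}$_1$ and \textbf{A}$_2$,
$$\E\norm{\widehat f^{(3)}_h-f}_1\le r(N,h)+V\tau+(6+4hV)(\rho/h)^{4/5}.$$
\end{proposition}

\begin{proof}
Moving one point changes a histogram by $2/N$ in $L^1$ if the point changes cell, and not at all otherwise.

We have $\norm{g-f}_1\le\E\norm{f(\cdot-G_1)-f}_1\le V\tau$. Two variables with densities $f$ and $g$ can be made equal with probability $\int\min(f,g)=1-\frac12\norm{g-f}_1$ (the usual maximal coupling). Comparing the histograms of $N$ independent such pairs gives the first bound.

Comparing $f(x+jh)$ with the mean of $f$ over $x+A_j$ gives $\sum_jf(x+jh)\le1/h+V$ for all $x$. By averaging, the same holds for $g$. Let $t>0$. If $\widehat\phi_k$ and $\widetilde\phi_k$ lie in different cells, then $\abs{D_k}>t$ or $\widetilde\phi_k$ is within distance $t$ of $h\mathbb Z$. Therefore
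$$\E\norm{\widehat f^{(3)}_h-\widehat f^{(4)}_h}_1\le2\Big(\frac{\rho^4}{t^4}+2t\Big(\frac1h+V\Big)\Big).$$
Take $t=\rho^{4/5}h^{1/5}$, or let $t\to0$ if $\rho=0$.
\end{proof}

Now let $f$ be continuously differentiable with compact support $A$, and let $J$ be the number of cells with $\lambda(A_j\cap A)>0$. To put the result in the form of \cite{EEF}, we use the same classical expansion for the ordinary histogram \cite[Chapter 5, Theorem 6]{DG}. As $h\to0$ and $Nh\to\infty$,
\begin{equation}\label{DG}
r(N,h)=\psi_1(N,h)+o\Big(h+\frac1{\sqrt{Nh}}\Big),
\end{equation}
where
$$\psi_1(N,h)=\int\E\Big|\sqrt{\frac{f(x)}{Nh}}\,Z+\frac h2z(x)\Big|\,dx\le\frac{\int\sqrt f}{\sqrt{Nh}}+\frac{hV}2 .$$
Here $Z$ is standard normal and $z(x)=(1-2(x/h-j))f'(x)$ on $A_j$. This is the $\psi_1$ of \cite{EEF}, whose function $\Psi(y)$ equals $\E\abs{Z+y}$.

\begin{corollary}\label{C3}
Let $f$ be as above, and assume \textbf{A}$_1$ and \textbf{A}$_2$ with $M$ bounded.
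\begin{itemize}
\item[\rm(i)] Let $\eta=6(1-H)/(2H-1)$. There is a constant $d$ such that, as $h\to0$ and $Nh\to\infty$,
$$\E\norm{\widehat f^{(3)}_h-f}_1\le\psi_1(N,h)+h^\eta+\frac{dJ}{h^2\sqrt T}+o\Big(h+\frac1{\sqrt{Nh}}\Big).$$
\item[\rm(ii)] If $h=\alpha N^{-1/3}$ and $T\ge\max(N^{3/2},N^{1/(3-3H)})$, then $\E\norm{\widehat f^{(3)}_h-f}_1\lesssim N^{-1/3}$.
\end{itemize}
Both statements hold for $\widehat f^{(4)}_h$ without \textbf{A}$_2$, and then $T\ge N^{1/(3-3H)}$ suffices in {\rm(ii)}.
\end{corollary}

\begin{proof}
(i) Put $y=h^{-3}T^{-1/2}$ and $\theta=2-2H\in(0,1)$. By Proposition \ref{P1}, for some constant $C$,
$$V\tau\le(Cy)^\theta(h^\eta)^{1-\theta}\le Cy+h^\eta,\qquad
(\rho/h)^{4/5}\lesssim y^{4/5}(h^8)^{1/5}\le y+h^8 .$$
Since $Jh\ge\lambda(A)$, we have $y\lesssim J/(h^2\sqrt T)$. Now apply Proposition \ref{P3} and (\ref{DG}).

(ii) Let $p_j=\int_{A_j}f$. The frequency of $A_j$ among the $\phi_k$ has variance at most $p_j/N$, and $\abs{f-p_j/h}\le\int_{A_j}\abs{f'}$ on $A_j$. Hence
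$$r(N,h)\le\sum_j\sqrt{p_j/N}+hV\le\sqrt{J/N}+hV\lesssim N^{-1/3},$$
because $J\lesssim N^{1/3}$. Also $\tau\lesssim N^{-1/3}$ and $\rho/h\lesssim N^{-5/12}$, so Proposition \ref{P3} gives the claim.

For $\widehat f^{(4)}_h$, the terms containing $\rho$ are absent.
\end{proof}

\section{Explicit examples}\label{S4}

We now justify the changes listed in the introduction. Consider first
\begin{equation}\label{ex}
dX^k(t)=\phi_k\,dt+dW^{H,k}(t).
\end{equation}
Here $c_0=c_1=1$, $M=\rho=0$ and $\tau=T^{H-1}$, and the assumptions of \cite{EEF} hold as printed. The two kernel estimators coincide and have mean $K_h*g$. Since $\norm{K_h*g-g}\le\norm{f_h-f}$, Jensen's inequality gives
\begin{equation}\label{lower}
\big(\E\norm{\widehat f^{(1)}_h-f}^2\big)^{1/2}\ge\norm{g-f}-\norm{f_h-f}.
\end{equation}

\begin{proposition}\label{P4}
In model (\ref{ex}), let $K$ be the standard normal density. Suppose that
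$$\E\norm{\widehat f^{(1)}_h-f}^2\le2\norm{f_h-f}^2+\frac{\norm K^2}{Nh}+\frac{e(T)}{h^3}$$
for all $N$, all $h$ and all Gaussian $f$. Then $e(T)\gtrsim T^{2H-2}$.
\end{proposition}

\begin{proof}
Let $c=\norm{K_{\sqrt2}-K}>0$, and fix $\varepsilon>0$ with $\norm{K_{\sqrt{1+\varepsilon^2}}-K}\le c/3$. Take $f=K_\tau$ and $h=\varepsilon\tau$. By scaling, $\norm{g-f}=c/\sqrt\tau$ and $\norm{f_h-f}\le c/(3\sqrt\tau)$. Use (\ref{lower}) and let $N\to\infty$ to get
$$\frac{4c^2}{9\tau}\le\frac{2c^2}{9\tau}+\frac{e(T)}{\varepsilon^3\tau^3}.$$
Thus $e(T)\ge\frac29c^2\varepsilon^3\tau^2$.
\end{proof}

The bound printed in \cite{EEF} has $e(T)=O(1/T)$ as $T\to\infty$. It is therefore false for every $H>1/2$, whatever the value of $C_H$, and the power of $T$ in (\ref{main}) is the best possible.

\begin{proposition}\label{P5}
In model (\ref{ex}), take $K$ and $h$ as in Corollary \ref{C1}, and $T=N^{\kappa'/(2\beta+1)}$ with $0<\kappa'<\kappa$. Then there is a fixed density $f\in\mathcal N(\beta,L)$ such that
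$$N^{2\beta/(2\beta+1)}\,\E\norm{\widehat f^{(1)}_h-f}^2\longrightarrow\infty .$$
\end{proposition}

\begin{proof}
Choose $\beta'>\beta$ such that $\nu=\kappa'(1-H)\min(\beta',2)<\beta$. Let $f$ be the Gamma density with shape $\beta'+1/2$ and scale $s$, so that $\abs{f^*(u)}^2=(1+s^2u^2)^{-\beta'-1/2}$. The integral $\int\abs u^{2\beta}\abs{f^*}^2du$ is finite and tends to $0$ as $s\to\infty$. Since $\abs{e^{itu}-1}\le2\abs{tu}^{\beta-l}$, we can fix $s$ so large that $f\in\mathcal N(\beta,L)$.

Restrict the integral $2\pi\norm{g-f}^2=\int(1-\gamma)^2\abs{f^*}^2du$ first to $[1,2]$ and then to $[1/\tau,2/\tau]$. As $\tau\le1$, this gives
$$\norm{g-f}\gtrsim\max(\tau^2,\tau^{\beta'})\gtrsim h^\nu .$$
The claim follows from (\ref{lower}), (\ref{bias}) and $\nu<\beta$.
\end{proof}

If (\ref{range}) fails, we may take $\kappa'=2\beta+3$. So Corollaries \ref{C1} and \ref{C2} give the corresponding corollaries of \cite{EEF} for every pair $(H,\beta)$ for which those are true.

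\begin{remark}
Take $a=b=\sigma\equiv s$, a positive constant. Then $c_0=c_1=1$ and $\widehat\phi_k=\phi_k+1+W^{H,k}(T)/T$ for every $s$, so $\widehat f^{(1)}_h$ estimates $f(\cdot-1)$ instead of $f$. Here $M=T^2$, so finiteness of $M$ for each $T$ does not give consistency. With $a$ in place of $a^2$, as printed in \cite{EEF}, the constant in \textbf{A}$_2$ would be $(T/s)^2$. The choice $s=T$ shows that (\ref{main}) would then fail.
\end{remark}

\begin{remark}
In place of $h^\eta$ in Corollary \ref{C3}(i), \cite{EEF} has $\psi_2(h)=2\sum_j\sqrt{p_j}\ge2\sum_jp_j=2$. Our inequality thus implies the printed one, but $\psi_2$ does not tend to $0$. The bin width proposed there is $h\propto N^{-1/(3\delta)}$ with $1/3<\delta<1/2$. For it, (\ref{DG}) gives $r(N,h)\gtrsim(Nh)^{-1/2}\gtrsim N^{-1/6}$, so the rate $N^{-1/3}$ is missed even when the $\phi_k$ are observed.
\end{remark}

\section{Concluding remarks}\label{S5}

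The error in an estimated effect has two parts. The Gaussian part is independent of the effect, so it only replaces $f$ by $g$, at a cost that does not involve $h$. The drift part is controlled by its size alone. For kernels these two facts make up inequality (\ref{key}), and for histograms they are the two steps in the proof of Proposition \ref{P3}.

The fBm enters only through $\tau$. Hence (\ref{sharp}) and Proposition \ref{P3} hold for any centered Gaussian driving noise for which $G_k$ is defined. On the other hand, boundedness of $M$ is a real restriction when $a$ is unknown. For $a(x)=-x$ and $b=\sigma=1$, the variable $X^k(T)$ is bounded in probability, so $\widehat\phi_k=(X^k(T)-x^k)/T$ tends to $0$ and not to $\phi_k$. Such models call for $\widehat f^{(2)}_h$ and $\widehat f^{(4)}_h$, which need only \textbf{A}$_1$.

\appendix
\section{Appendix}

\begin{lemma}\label{LA1}
If $\beta>2$ and $f\in\mathcal N(\beta,L)$ is a density, then $\int u^4\abs{f^*(u)}^2du\le2+8\pi L^2$.
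\end{lemma}

\begin{proof}
The range $\abs u\le1$ contributes at most $2$. By Plancherel's formula,
$$\int u^{2l}\abs{e^{itu}-1}^2\abs{f^*(u)}^2du\le8\pi L^2\quad\text{for }0\le t\le2 .$$
Average over $t\in[0,2]$. For $\abs u\ge1$, the mean of $\abs{e^{itu}-1}^2$ is $2-\sin(2u)/u\ge1$, and $u^{2l}\ge u^4$ because $l\ge2$.
\end{proof}

The next lemma serves only to lower the constant $C_H^2$ in (\ref{main}) from $2$ to $1$.

\begin{lemma}\label{LA2}
In the proof of Proposition \ref{P2}, $\Delta^2\le(\rho^2+\tau^2)u^2$.
\end{lemma}

\begin{proof}
Put $q=1-\gamma(u)$ and $y_k=\abs{e^{iuD_k}-1}$, so that $\Delta\le N^{-1}\sum_k\E(y_k+q)$. By Jensen's inequality, it suffices to show that $(y_k+q)^2\le u^2D_k^2+\tau^2u^2$. Write $y=y_k$. From $\abs{uD_k}\ge2\arcsin(y/2)\ge y+y^3/24$ we get $u^2D_k^2\ge y^2+y^4/12$. Since $\frac23q^3+\frac25q^5\ge q^4$, the logarithmic series gives
$$\tau^2u^2=-2\log(1-q)\ge2q+q^2+\tfrac32q^4 .$$
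Finally, by the weighted arithmetic--geometric mean inequality,
$$2q+\frac{y^4}{12}+\frac32q^4=\frac23(3q)+\frac14\cdot\frac{y^4}3+\frac1{12}(18q^4)\ge4374^{1/12}\,yq\ge2yq .$$
Hence $u^2D_k^2+\tau^2u^2\ge y^2+q^2+2yq$.
\end{proof}

\end{document}
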